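# Sample Size Thresholds for Scoring Rules on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homogeneous scoring rules fit exponential families on spheres without normalizing constants, but their estimators do not exist for small samples. We determine the exact number of observations needed for every orthogonally-invariant exponential family on the $n$-dimensional sphere. With $N$ parameters this number is $\lceil N/n\rceil$, with exactly two exceptions. The Bingham model with $n\ge3$ needs $n+1$ observations, and the Fisher–Bingham model with $n\ge4$ needs $n+2$. We also determine how many general directions can be eigenvectors of one symmetric tensor.

## 1 Introduction

Let $x_1,\dots,x_T$ be observations on the unit sphere
$$\mathcal X:=\{x\in\mathbb R^{n+1}:x^\top x=1\}.$$
Let $\mathcal H_d$ be the space of harmonic forms of degree $d$, whose dimension is $h_{n,d}:=\binom{n+d}{n}-\binom{n+d-2}{n}$. For a nonempty finite set $D$ of positive integers, we study the distributions $Q_F$ with densities
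$$q_F(x)\propto\exp F(x),\qquad F\in\mathcal H_D:=\bigoplus_{d\in D}\mathcal H_d .$$
The number of parameters is $N:=\dim\mathcal H_D$. These models, due to Beran [3], are the full exponential families that contain the uniform distribution and are closed under orthogonal transformations. The sets $D=\{1\}$, $\{2\}$ and $\{1,2\}$ give the von Mises–Fisher, Bingham and Fisher–Bingham models.

Takasu, Yano and Komaki [12] constructed strictly proper scoring rules on $\mathcal X$ that need no normalizing constant and include a spherical version of the Hyvärinen rule [10]. We ask how many observations their estimators need in order to exist. Each observation supplies the $n$ coordinates of a gradient, which suggests the answer $\lceil N/n\rceil$. This count fails in the experiment of [12]: the Bingham model with $n=3$ has nine parameters but needs four observations.

For the Hyvärinen rule, Forbes and Lauritzen [7] and Gross and Sullivant [9] studied existence in Gaussian models. Mardia, Kent and Laha [11] remarked that many directional models have a fixed sample size beyond which the estimator exists almost surely. The closest algebraic results concern forms of a single degree that are singular at general points. They are the Alexander–Hirschowitz theorem [2, 4] and its recent analogue on quadrics by Canino and Flavi [5].

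In this paper, we show that the count fails only for the Bingham and Fisher–Bingham models. We degenerate the sphere to a complex cone. When $D$ has one element, this reduces the problem to [5]. The main work is to combine several degrees without losing a single condition, and to show that any degree above two repairs the defect of degree two.

Section 2 relates existence to the rank of a linear map. Section 3 gives the thresholds, and Section 4 proves the underlying interpolation result. Section 5 concludes, and the appendix contains the longer calculations.

## 2 Preparation

### 2.1 Scoring rules and the gradient map

Put $\tilde F(z):=F(z/\|z\|)$, $\psi:=\nabla\tilde F(x)$ and $H:=\nabla^2\tilde F(x)$. Every rule $S_f$ of [12, equation (6)] is a function of $(x,\psi,H)$ that is affine in $H$. The orthogonally-invariant rules in [12] are
$$S_g(x,Q_F)=\phi(w)-2g'(w)\operatorname{tr}H-4g''(w)\,\psi^\top H\psi, \tag{1}$$
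where $w:=\|\psi\|^2$ and $\phi(w):=g(w)-2wg'(w)$.

We call $g\in C^1[0,\infty)\cap C^2(0,\infty)$ *admissible* if $g'<0$ and $\phi'>0$ on $(0,\infty)$, $wg''(w)\to0$ as $w\to0$, and
$$\sqrt w\,\sup_{0<s\le w}\{|g'(s)|+s|g''(s)|\}=o(\phi(w))\qquad(w\to\infty). \tag{2}$$

**Definition 1.** Let $J(F):=\sum_tS(x_t,Q_F)$. The estimator based on $S$ *exists* if the set of minimizers of $J$ over $\mathcal H_D$ is nonempty and bounded.

The *gradient map* of the sample is $M:F\mapsto(\nabla\tilde F(x_1),\dots,\nabla\tilde F(x_T))$. Its rank is at most $\min\{nT,N\}$.

**Lemma 1.** If $M$ is not injective, the estimator exists for no rule $S_f$. If $M$ is injective, it exists for $S_g$ with any admissible $g$, and it is unique for the Hyvärinen rule $g(w)=-w$.

*Proof.* If $MG=0$ and $G\ne0$, then $s\mapsto J(F+sG)$ is affine for every $F$. Hence any minimizer lies on a line of minimizers.

Suppose that $M$ is injective, and put $\omega:=\max_t\|\nabla\tilde F(x_t)\|^2$. Then $\sqrt\omega$ is a norm of $F$, so the Hessians are $O(\sqrt\omega)$. Since $\phi$ is increasing, (2) forces $\phi(w)\to\infty$, and (1) gives
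$$J(F)\ge\phi(\omega)+(T-1)\phi(0)-o(\phi(\omega))\to\infty\qquad(\omega\to\infty).$$
As $J$ is continuous, the estimator exists. For $g(w)=-w$, the function $J$ is a strictly convex quadratic. □

**Example 1.** The functions $-w^k$ with $k\ge1$ and $-(1+kw)\log(1+kw)$ with $k>0$, used in [12], are admissible.

**Example 2.** For $g(w)=-w^k$ with $1/2<k<1$, we have $\inf J=-\infty$ for almost every sample of any size. Indeed, with $e:=\psi/\|\psi\|$,
$$S_g=(2k-1)\|\psi\|^{2k}+2k\|\psi\|^{2k-2}\{\operatorname{tr}H+2(k-1)e^\top He\}.$$
Take $F=Z+\varepsilon G$, where $Z\in\mathcal H_D$ is a zonal harmonic with its maximum at $x_1$, and $\nabla\tilde G(x_1)\neq0$. As $\varepsilon\to0$, the expression in braces at $x_1$ tends to a negative multiple of $n+2k-2$, so the score at $x_1$ tends to $-\infty$. The other scores stay bounded, because $\nabla\tilde Z\ne0$ almost everywhere.

### 2.2 The null cone

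For $n\ge2$, let
$$C:=\{z\in\mathbb C^{n+1}\setminus\{0\}:z^\top z=0\}.$$
This is a smooth irreducible variety of dimension $n$, on which the complex orthogonal group acts transitively. "General" means outside a proper Zariski closed set.

Let $R_d$ be the space of restrictions to $C$ of forms of degree $d$, and let $R_D:=\bigoplus_{d\in D}R_d$. Restriction is an isomorphism from $\mathcal H_d\otimes\mathbb C$ onto $R_d$. We write $\partial F(z)$ for the differential of $F$ along $C$. Euler's identity reads $\partial F(z)z=d\cdot F(z)$ for $F\in R_d$.

For a finite-dimensional space $W$ of polynomial functions on $C$ and $\mathbf z=(z_1,\dots,z_T)\in C^T$, put
$$W[\mathbf z]:=\{F\in W:\partial F(z_t)=0\text{ for all }t\},\qquad \kappa_T(W):=\min_{\mathbf z}\dim W[\mathbf z].$$
The minimum is attained at general $\mathbf z$. We call $\mathbf z$ *independent on $W$* if $\dim W[\mathbf z]=\dim W-nT$.

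**Definition 2.** The space $W$ is *regular* if $\kappa_T(W)=(\dim W-nT)_+$ for all $T\ge0$. It is *perfect* if, in addition, $n$ divides $\dim W$.

The inequality $\ge$ always holds, and subtuples of independent tuples are independent. It therefore suffices to check the inequality $\le$ when $T$ is the floor or the ceiling of $\dim W/n$.

**Lemma 2.** For $n\ge2$ and almost every sample, $\dim\ker M\le\kappa_T(R_D)$.

*Proof.* For $\mathbf z\in(\mathbb C^{n+1})^T$, consider the map $F\mapsto(z_t\wedge\nabla F(z_t))_t$ on $\mathcal H_D\otimes\mathbb C$. Its matrix is polynomial in $\mathbf z$. On $\mathcal X^T$ it has the rank of $M$, and on $C^T$ its kernel is $R_D[\mathbf z]$.

Let $\rho$ be its largest rank on $\mathcal X^T$, which is attained almost everywhere. The rank is at most $\rho$ on the Zariski closure of $\mathcal X^T$, which is given by $z_t^\top z_t=1$ for all $t$. Since $\mathcal H_D$ is graded, a common rescaling of the points preserves the rank. Thus the bound holds whenever all $z_t^\top z_t$ have the same nonzero value. Every element of $C^T$ is a limit of such tuples, so the bound holds on $C^T$. □

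We use the following known results.

**Lemma 3.** Let $n\geq2$.

(a) (Canino and Flavi [5, Theorem 1.1].) The space $R_d$ is regular for $d\ge3$. Moreover, $\kappa_T(R_2)=\binom{n+2-T}{2}$ for $1\le T\le n+1$.

(b) (Alexander and Hirschowitz [2]; see [4].) The cubic forms on $\mathbb C^n$ whose gradients vanish at $T$ general points form a space of dimension $\left(\binom{n+2}{3}-nT\right)_+$, except for $(n,T)=(5,7)$, where the dimension is one.

Part (a) is stated in [5] for the $T$-th secant variety of the $d$-th powers of isotropic linear forms. By Terracini's lemma, the codimension of that variety among harmonic forms is $\kappa_T(R_d)$.

## 3 Thresholds on unit spheres

We call $(n,D)$ *exceptional* if $D=\{2\}$ and $n\ge3$, or if $D=\{1,2\}$ and $n\ge4$. Define
$$\tau:=\begin{cases}n+1,&D=\{2\},\ n\ge3,\\ n+2,&D=\{1,2\},\ n\ge4,\\ \lceil N/n\rceil,&\text{otherwise.}\end{cases}$$
In both exceptional cases, $\tau>\lceil N/n\rceil$.

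**Theorem 1.** *Let $n\ge1$. For almost every sample, $M$ is injective if and only if $T\ge\tau$. If $(n,D)$ is not exceptional, then $\operatorname{rank}M=\min\{nT,N\}$ for almost every sample.*

The proof rests on the following proposition, which is proved in Section 4.

**Proposition 1.** Let $n\ge2$. If $(n,D)$ is not exceptional, then $R_D$ is regular. Moreover, $\kappa_{n+2}(R_1\oplus R_2)=0$.

*Proof of Theorem 1.* First, let $n=1$. The angular derivatives of a basis of $\mathcal H_D$ are linearly independent analytic functions. Their evaluation matrix therefore has maximal rank almost everywhere.

Next, let $n\ge2$. Lemma 2 and Proposition 1 settle the nonexceptional cases. With Lemma 3(a), they also give injectivity for $T\ge\tau$ in the exceptional cases.

Finally, any $n$ points lie on a linear hyperplane $\{\ell=0\}$, and any $n+1$ points lie on an affine hyperplane $\{\ell=c\}$. The functions $\ell^2$ and $(\ell-c)^2$ are critical at those points. On $\mathcal X$, up to additive constants, they are nonzero elements of $\mathcal H_2$ and $\mathcal H_1\oplus\mathcal H_2$, respectively. Hence $M$ is not injective for $T<\tau$. □

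With Lemma 1, we obtain the answer to our question.

**Theorem 2.** *Suppose that the sample has a joint density on $\mathcal X^T$. Then the following hold with probability one.*

*(i) If $T\ge\tau$, the estimator based on $S_g$ exists for every admissible $g$, and the Hyvärinen estimator is unique.*

*(ii) If $T<\tau$, the estimator exists for none of the rules $S_f$.*

**Example 3.** Let $n=9$. The Bingham model has $54$ parameters and needs $10$ observations, although the count gives $6$. Adding the quartic harmonics gives $714$ parameters, and now exactly $\lceil714/9\rceil=80$ observations are needed.

A unit vector is an eigenvector of a symmetric tensor when it is a critical point on $\mathcal X$ of the associated form. Configurations of eigenvectors are studied in [1]. Taking $D=\{d,d-2,\dots\}\setminus\{0\}$ in Theorem 1 gives the following.

**Corollary 1.** Let $d\ge3$. For almost all $x_1,\dots,x_T$, the real symmetric tensors of order $d$ having every $x_t$ as an eigenvector form a space of dimension
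$$\max\left\{\binom{n+d}{d}-nT,\ \delta\right\}.$$
Here $\delta=0$ for odd $d$, and $\delta=1$ for even $d$, which accounts for the form $\|x\|^d$.

## 4 Interpolation on the null cone

In this section, we prove Proposition 1 by removing one degree at a time.

### 4.1 Reductions

We write $V\rightsquigarrow W$ if $\dim V=\dim W+ns$ for an integer $s\ge0$ and
$$\kappa_{T+s}(V)\le\kappa_T(W)\qquad\text{for all }T\ge0 .$$
This relation is transitive. If $V\rightsquigarrow W$ and $W$ is regular or perfect, then so is $V$.

Choose linear coordinates $(u,v,y)$, with $y\in\mathbb C^{n-1}$, in which the quadratic form defining $C$ is $y^\top y-uv$. Put $p:=(0,1,0)\in C$. Both $(u,y)$ and $(v,y)$ are coordinates on dense open subsets of $C$. We write $P_j(\cdot)$ for the forms of degree $j$ in the listed variables.

The monomials of degree $d$ not divisible by $uv$ form a basis of $R_d$. The *charge* of a monomial is $\chi:=\deg_u-\deg_v$. A *weight* is an integer combination of $\deg$ and $\chi$. Each weight comes from a group of automorphisms $\gamma_\lambda$ of $C$ that multiply a monomial of weight $j$ by $\lambda^j$.

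Let $\operatorname{in}W$ be the span of the lowest-weight parts of the elements of $W$. It is the limit of $W\circ\gamma_\lambda$ in the Grassmannian as $\lambda\to0$. Semicontinuity of rank gives $W\rightsquigarrow\operatorname{in}W$. Degenerations of this kind are standard for secant varieties; see Draisma [6].

**Lemma 4.** Let $U$ and $W$ be graded by a weight, and let every weight in $U$ exceed every weight in $W$. If $\mathbf z$ is independent on $U$, then
$$U\oplus W\rightsquigarrow\operatorname{in}(U[\mathbf z])\oplus W .$$
In particular, $U\oplus W\rightsquigarrow W$ if $U$ is perfect.

*Proof.* Put $V:=U\oplus W$. The tuple $\mathbf z$ is independent on $V$, so $V\rightsquigarrow V[\mathbf z]\rightsquigarrow\operatorname{in}(V[\mathbf z])$. For each $G\in W$ of a single weight, independence on $U$ gives $F\in U$ with $F+G\in V[\mathbf z]$. Thus $\operatorname{in}(V[\mathbf z])$ contains $W$. It also contains $\operatorname{in}(U[\mathbf z])$, and it equals their sum by dimension. □

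### 4.2 Removing degree two

For $d\ge3$, let $W_{n,d}\subset R_d$ be spanned by the monomials of charge at least $3-d$. Then
$$R_d=v^{d-2}P_2(v,y)\oplus W_{n,d}.$$
In the coordinates $(v,y)$, an element of degree $d$ and charge $\chi$ is $v^{-\chi}$ times a form of degree $d+\chi$ in $y$. Hence $W_{n,d}$ consists of the forms vanishing to order at least three at $p$.

In Lemmas 5 and 7, $Y$ denotes any finite sum of spaces $R_j$ with $j>d$, possibly zero.

**Lemma 5.** For $d\ge3$, the space $U_0:=P_2(v,y)\oplus v^{d-2}P_2(v,y)$ is perfect, and
$$R_2\oplus R_d\oplus Y\rightsquigarrow W_{n,d}\oplus Y .$$

*Proof.* Each of $uP_1(u,y)$, $vP_1(v,y)$ and $v^{d-1}P_1(v,y)$ is spanned by $n$ algebraically independent functions, and so is perfect.

First, we apply Lemma 4 to $U_0$. We remove $vP_1(v,y)$ with the weight $-(L\deg+\chi)$, where $L$ is large, and then remove $v^{d-1}P_1(v,y)$ with the weight $-\chi$. There remain the functions
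$$y^\top Ay+v^{d-2}\,y^\top By$$
with $A$ and $B$ symmetric. They form a space of dimension $n(n-1)$.

Take $n-1$ points with $y=e_t$, the $t$-th unit vector, and with distinct nonzero values $c_t$ of $v^{d-2}$. The conditions are $(A+c_tB)e_t=0$ and $B_{tt}=0$. The diagonal entries of $A$ and $B$ therefore vanish. For $s\ne t$, symmetry gives
$$A_{st}+c_tB_{st}=A_{st}+c_sB_{st}=0.$$
Thus $A=B=0$, and $U_0$ is perfect.

Next, the weight $\chi$ shows that
$$U:=uP_1(u,y)\oplus U_0=R_2\oplus v^{d-2}P_2(v,y)$$
is perfect. We remove $U$ from $R_2\oplus R_d\oplus Y$ with the weight $-(L\deg+\chi)$. □

**Lemma 6.** The space $W_{n,d}$ is regular for $d\ge3$ and $(n,d)\ne(5,3)$. For $n=5$, the space $R_2\oplus R_3$ is perfect.

*Proof.* Since $W_{n,3}=P_3(u,y)$, the case $d=3$ is Lemma 3(b). Appendices A.1 and A.2 treat $d\ge4$, and Appendix A.3 proves the last assertion. □

### 4.3 Passing to a higher degree

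**Lemma 7.** Let $W\subset R_j$ be regular, where $1\le j<d$ and $d\ge3$. Then there is a regular subspace $W^*\subset R_d$ such that
$$W\oplus R_d\oplus Y\rightsquigarrow W^*\oplus Y .$$

*Proof.* First, we construct $W^*$. Let $\mathbf z$ consist of $\lfloor\dim W/n\rfloor$ general points, and put $K:=W[\mathbf z]$. For a further general point $z_0$, regularity gives $K[z_0]=0$. Put $B:=\{\partial F(z_0):F\in K\}$.

We apply Lemma 4 twice with the weight $-\deg$, first to $U=W$ and $\mathbf z$, and then to $U=K\oplus R_d$ and $z_0$. This gives the stated reduction with
$$W^*:=\{F\in R_d:\partial F(z_0)\in B\}.$$
Its dimension is $h_{n,d}-r$, where $r:=n-\dim B$.

Next, we show that $W^*$ is regular. After an orthogonal transformation, $z_0=p$. Fix $T$ and put $m:=h_{n,d}-nT$. If $m\le0$, Lemma 3(a) gives $\kappa_T(W^*)=0$.

Let $m>0$. By Lemma 3(a) and transitivity, a general $\mathbf z'\in C^T$ has three properties:

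- the space $R_d[\mathbf z']$ has dimension $m$;
- its elements do not all vanish at $p$;
- the space $A:=\{\partial F(p):F\in R_d[\mathbf z']\}$ has dimension $\min\{m,n\}$.

Since $\dim W^*[\mathbf z']=m-\dim((A+B)/B)$, it suffices to arrange that
$$\dim((A+B)/B)=\min\{m,r\}. \tag{3}$$
This is automatic for $m\ge n$, so let $m<n$.

The points with real coordinates $(u,v,y)$ are Zariski dense in $C$, so we may take $\mathbf z'$ real. The annihilator $A^\circ\subset T_pC=p^\perp$ is then defined over $\mathbb R$. By Euler's identity and the second property, it does not contain $p$.

On the real space $p^\perp$, the form $y^\top y-uv$ is positive semidefinite with radical $\mathbb Rp$. Hence any two real $(n-m)$-dimensional subspaces of $p^\perp$ not containing $p$ are isometric. An isometry between them extends by $p\mapsto p$, and then to the whole space by Witt's theorem.

The orbit of $A^\circ$ under the stabilizer of $p$ is therefore Zariski dense in the complex Grassmannian. Condition (3) is open and nonempty on that Grassmannian, so it holds after moving $\mathbf z'$ by an element of the stabilizer. □

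### 4.4 Adding degree one

**Lemma 8.** Let $V$ be a finite sum of spaces $R_j$ with $j\ge2$, possibly zero. For $T\ge0$,
$$\kappa_{T+1}(R_1\oplus V)\le\max\{\dim V+1-nT,\ \kappa_T(V)\}. \tag{4}$$
In particular, $R_1\oplus V$ is regular if $V$ is.

*Proof.* For $z_0\in C$, the space $R_1[z_0]$ is spanned by the linear form $\ell$ defining $z_0^\perp$. These forms span $R_1$ as $z_0$ varies. For each of them, Lemma 4 with the weight $-\deg$ gives
$$R_1\oplus V\rightsquigarrow\mathbb C\ell\oplus V. \tag{5}$$
If $T$ general points are independent on $V$, this proves (4).

Otherwise, let $T_0\le T$ be the least number of general points that are not independent on $V$. Then $T_0-1$ general points are independent on $\mathbb C\ell\oplus V$. By (5), $T_0$ general points are independent on $R_1\oplus V$.

It follows that, for general $\mathbf z\in C^T$, the image of $R_1$ under $F\mapsto(\partial F(z_t))_t$ is not contained in the image of $V$. Choose $\ell$ whose image lies outside that of $V$. Then $(\mathbb C\ell\oplus V)[\mathbf z]=V[\mathbf z]$, and (5) gives (4). □

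*Proof of Proposition 1.* First, suppose that $D$ contains a degree at least three. By Lemma 8, we may assume $1\notin D$. If $n=5$ and $2,3\in D$, we remove $R_2\oplus R_3$ by Lemmas 4 and 6, and we are done if nothing remains.

Let $d$ be the least remaining degree that is at least three. Then $R_D\rightsquigarrow W\oplus Y$ for a regular subspace $W\subset R_d$. Indeed, we take $W=R_d$ if degree two is absent, and $W=W_{n,d}$ otherwise, by Lemmas 5 and 6. Repeated use of Lemma 7 shows that $R_D$ is regular.

Next, suppose that $D\subset\{1,2\}$. Lemma 8 covers $D=\{1\}$. For $n=2$, Lemma 3(a) shows that $R_2$ is regular, and hence so is $R_1\oplus R_2$. For $n=3$ and $T=0,\dots,4$, the values of $\kappa_T(R_2)$ are $9,6,3,1,0$. The bounds (4) are then $10,7,4,1,0$, so the $13$-dimensional space $R_1\oplus R_2$ is regular.

Finally, $h_{n,2}+1\le n(n+1)$ for $n\ge2$. Thus (4) with $T=n+1$ gives $\kappa_{n+2}(R_1\oplus R_2)=0$. □

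## 5 Conclusion

We have found the sample size at which the estimators of [12] begin to exist, for every orthogonally-invariant exponential family on every sphere. The threshold is the same for all admissible rules, and no rule $S_f$ has a smaller one. It equals the parameter count except in the Bingham model with $n\ge3$ and the Fisher–Bingham model with $n\ge4$. Adding the harmonics of any degree above two removes the discrepancy.

## References

[1] Abo, H., Seigal, A. and Sturmfels, B. (2015). Eigenconfigurations of tensors. arXiv:1505.05729.

[2] Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry*, **4**, 201–222.

[3] Beran, R. (1979). Exponential models for directional data. *The Annals of Statistics*, **7**, 1162–1178.

[4] Brambilla, M. C. and Ottaviani, G. (2008). On the Alexander–Hirschowitz theorem. *Journal of Pure and Applied Algebra*, **212**, 1229–1251.

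[5] Canino, S. and Flavi, C. (2025). Isotropic rank of harmonic polynomials. arXiv:2512.05195.

[6] Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, **212**, 349–363.

[7] Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra and its Applications*, **473**, 261–283.

[8] Galuppi, F. and Oneto, A. (2022). Secant non-defectivity via collisions of fat points. *Advances in Mathematics*, **409**, 108657.

[9] Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli*, **24**, 386–407.

[10] Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, **6**, 695–709.

[11] Mardia, K. V., Kent, J. T. and Laha, A. K. (2016). Score matching estimators for directional distributions. arXiv:1604.08470.

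[12] Takasu, Y., Yano, K. and Komaki, F. (2017). Scoring rules for statistical models on spheres. Technical Report METR 2017–09, The University of Tokyo.

## Appendix A

This appendix completes the proof of Lemma 6.

### A.1 Regularity of $W_{n,d}$ for $d\ge4$

We use induction on $n$ and the differential Horace method of [2], which we write out in coordinates. Systems with one triple point are also used to study double points in [8].

For $n=2$, the parametrization $(u,v,y)=(s^2,t^2,st)$ identifies $R_d$ with the binary forms of degree $2d$. Two linearly independent binary forms of the same degree have nonzero Jacobian. Hence a general point lowers the dimension of any subspace $W\subset R_d$ by $\min\{2,\dim W\}$, and every subspace is regular.

Let $n\ge3$, and put $m_n:=\dim W_{n,d}=h_{n,d}-\binom{n+1}{2}$. Then
$$m_n=m_{n-1}+h_{n,d-1}-n. \tag{6}$$
Let $T$ be the floor or the ceiling of $m_n/n$. Define integers $a,b,c$ by
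$$m_{n-1}=(n-1)a+b,\qquad0\le b\le n-2,\qquad c=T-a-b .$$
In Appendix A.2 we verify that
$$a\ge b,\qquad c\ge0,\qquad\kappa_c(R_{d-2})\le1. \tag{7}$$

Write $y=(y',\eta)$, where $\eta$ is the last coordinate. Then $C':=C\cap\{\eta=0\}$ is the null cone of dimension $n-1$, and it contains $p$. We use the coordinates $(v,y',\eta)$ on $C$ and write $\partial'$ for the differential in $(v,y')$.

For $\varepsilon\ne0$, the monomial basis gives a unique expression of each $F\in W_{n,d}$ as
$$F=\varepsilon F_0+\eta G,\qquad F_0\in W_{n-1,d},\quad G\in R_{d-1}[p],$$
where $F_0$ is a combination of basis monomials not involving $\eta$.

Choose general points $\alpha_1,\dots,\alpha_a,\beta_1,\dots,\beta_b\in C'$ and $\zeta_1,\dots,\zeta_c\in C$. Move each $\beta_j$ to $\eta=\varepsilon$, keeping $(v,y')$ fixed, and impose $\partial F=0$ at the resulting $T$ points. At the first $a+b$ points, divide the equations $\partial'F=0$ by $\varepsilon$. As $\varepsilon\to0$, the linear system in $(F_0,G)$ tends to
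$$\begin{gathered}
\partial'F_0(\alpha_i)=0,\qquad G(\alpha_i)=0,\\
\partial'(F_0+G)(\beta_j)=0,\qquad G(\beta_j)=0,\qquad \partial(\eta G)(\zeta_l)=0 .
\end{gathered} \tag{8}$$
By semicontinuity, $\kappa_T(W_{n,d})$ is at most the dimension of the solution space of (8).

First, we show that $F_0=0$. By induction, the conditions at the $\alpha_i$ leave a $b$-dimensional space of forms $F_0$. Euler's identity and the conditions at $\beta_j$ give $F_0(\beta_j)=0$. These are $b$ general points, so $F_0=0$.

Next, Euler's identity and $\eta(\zeta_l)\ne0$ give $\partial G(\zeta_l)=0$. Hence $G$ belongs to
$$Z:=\{G\in R_{d-1}[p,\boldsymbol\zeta]:\partial'G(\beta_j)=0\text{ for all }j\},$$
which does not depend on the $\alpha_i$.

Any $b+1\le n-1$ general points of $C$ lie in a nondegenerate hyperplane. An orthogonal transformation takes that hyperplane to $\{\eta=0\}$ and the first point to $p$. Thus Lemma 3(a) applies to the tuple $(p,\boldsymbol\beta,\boldsymbol\zeta)$. The definition of $Z$ omits only one condition at each $\beta_j$, so
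$$\dim Z\le\bigl(h_{n,d-1}-n(1+b+c)\bigr)_++b .$$

Restriction to $C'$ is injective on $Z$. Indeed, an element of its kernel is $\eta G_1$, where $G_1\in R_{d-2}[\boldsymbol\zeta]$ and $G_1(p)=0$. The tuple $(p,\boldsymbol\zeta)$ is general up to an orthogonal transformation, so (7) gives $G_1=0$.

The conditions $G(\alpha_i)=0$ therefore leave a space of dimension $(\dim Z-a)_+$. By $a\ge b$ and (6), this is at most
$$\bigl(h_{n,d-1}-n(1+b+c)+b-a\bigr)_+=(m_n-nT)_+ .$$
Hence $W_{n,d}$ is regular.

### A.2 Proof of the inequalities (7)

First, let $d=4$. Then $m_n/n=(n+1)(n^2+9n+2)/24$, and
$$\frac{m_{n-1}}{n-1}=\frac{n(n^2+7n-6)}{24}\ge n .$$
Thus $a\ge n>b$. The same holds for all $d\ge4$, since $m_{n-1}$ increases with $d$.

By Lemma 3(a), the other two inequalities for $d=4$ follow from $c\ge n$. For $n\ge9$,
$$\frac{m_n}{n}-\frac{m_{n-1}}{n-1}=\frac{3n^2+17n+2}{24}\ge2n-2 ,$$
so $T-a\ge2n-2$ and $c\ge n$. The remaining values are as follows.

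| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $m_n$ | 19 | 45 | 90 | 161 | 266 | 414 |
| $a$ | 3 | 6 | 11 | 18 | 26 | 38 |
| $b$ | 0 | 1 | 1 | 0 | 5 | 0 |
| $\lfloor m_n/n\rfloor-a-b$ | 3 | 4 | 6 | 8 | 7 | 13 |

Next, let $d\ge5$. By Lemma 3(a), it suffices to show that $nc\ge h_{n,d-2}-1$. From (6) and $nT\ge m_n-n+1$, we obtain
$$nc\ge h_{n,d-1}-a-(n-1)b-2n+1 .$$
Put $r:=n-1$. Since $h_{n,d-1}-h_{n,d-2}=h_{r,d-1}$, it suffices to show that
$$h_{r,d-1}\ge a+r(b+2). \tag{9}$$

For $r=2$, we have $a=d-1$ and $b=0$, so (9) reads $2d-1\ge d+3$, which holds.

For $r\ge3$, we have $a\le h_{r,d}/r$ and $b+2\le r+1$. Hence (9) follows from
$$h_{r,d-1}\left(1-\frac{h_{r,d}}{r\,h_{r,d-1}}\right)\ge r(r+1).$$
At $d=5$, the left-hand side is
$$\frac{(r-1)(r+1)(r+2)(4r+27)}{120}\ge\frac{13}{8}(r-1)(r+1)\ge r(r+1).$$
It increases with $d$, because $h_{r,d-1}$ increases and the ratio
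$$\frac{h_{r,d}}{h_{r,d-1}}=\frac{2d+r-1}{2d+r-3}\cdot\frac{d+r-2}{d}$$
decreases. This proves (7).

### A.3 The space $R_2\oplus R_3$ for $n=5$

By Lemma 4 with the weight $-(\deg+\chi)$, we remove the perfect space $U_0$ of Lemma 5. This gives
$$R_2\oplus R_3\rightsquigarrow U\oplus uP_1(y),\qquad U:=P_3(u,y)\oplus\mathbb Cu^2 .$$
We work in the coordinates $(u,y)\in\mathbb C^5$.

First, we find seven points that are independent on $U$. By Lemma 3(b), the $35$ conditions imposed on cubics by seven general points satisfy exactly one linear relation, up to scale. Write it as
$$\sum_t\partial F(z_t)\xi_t=0 .$$
After applying a general linear transformation of $\mathbb C^5$ to the $z_t$ and $\xi_t$, we have $u(z_t)\ne0$ for all $t$ and $u(\xi_t)\ne0$ for some $t$.

For nonzero $c_t$, the unique relation at the points $c_tz_t$ has vectors $c_t^{-2}\xi_t$. Its value on $u^2$ is
$$2\sum_tc_t^{-1}u(z_t)u(\xi_t),$$
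which is nonzero for general $c_t$. The rescaled tuple $\mathbf z$ is therefore independent on the $36$-dimensional space $U$. Hence $U[\mathbf z]$ is spanned by the cubic that is singular at these points.

Next, we apply Lemma 4 with the weight $2\deg+\chi$, which is at least six on $U$ and equals five on $uP_1(y)$. The lowest-weight part of the cubic is $u^j\Phi(y)$, where $\Phi$ is a nonzero form of degree $3-j$. Thus
$$R_2\oplus R_3\rightsquigarrow\operatorname{span}\{u^j\Phi(y),\,uy_1,\dots,uy_4\}.$$
We have $u^j\Phi(y)=u^{2j-3}\Phi(uy)$ and $2j-3\ne0$, so these five functions are algebraically independent. Their span is perfect, and hence so is $R_2\oplus R_3$. □
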